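# Candecomp/Parafac: a short proof of the canonical form for three diverging components

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a best rank-$R$ approximation of a three-way array does not exist, Candecomp/Parafac (CP) algorithms produce diverging components. Stegeman (2012) showed that almost every real $3\times3\times3$ array of multilinear rank $(3,3,3)$ that is a limit of three diverging components has a sparse canonical form and rank 5. We give a short, self-contained proof. After triangularization, one matrix identity makes the diagonal of each slice constant, and one entry of a commutator gives the canonical form. The proof also covers the exceptional limits of multilinear rank $(3,3,3)$: they have rank 5, they take the canonical form after an interchange of two modes, and they lie in a set of lower dimension.

**Key words.** tensor decomposition, Candecomp, Parafac, diverging components, canonical form, commuting matrices

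**AMS subject classifications.** 15A18, 15A21, 15A69

## 1. Introduction

A CP decomposition writes a real $I\times J\times K$ array as a sum of outer products,

$$\mathcal Y=\sum_{r=1}^R \mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1.1}$$

The least possible $R$ is the rank of $\mathcal Y$. Let the matrices $\mathbf A,\mathbf B,\mathbf C$ have columns $\mathbf a_r,\mathbf b_r,\mathbf c_r$. Then the frontal slices of $\mathcal Y$ are

$$\mathbf Y_k=\mathbf A\,\mathbf C_k\,\mathbf B^T,\qquad \mathbf C_k=\operatorname{diag}(c_{k1},\dots,c_{kR}). \tag{1.2}$$

A limit of rank-$R$ arrays may have rank larger than $R$, so a best rank-$R$ approximation need not exist [6]. In that case, some of the weights $\omega_r=\|\mathbf a_r\|\,\|\mathbf b_r\|\,\|\mathbf c_r\|$ grow without bound along a minimizing sequence [9]. We call a sequence $\mathcal Y^{(n)}$ of decompositions (1.1) *diverging* if $\omega_r^{(n)}\to\infty$ for every $r$.

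Stegeman [13] proposed to replace each group of diverging components by its limit, written as a block term with a sparse core. For two components, the core was known from [6]. The central result of [13], Lemma 2.1 there, supplies the core for three components. One of its degenerate forms had appeared in [12]. For four components, see [14], [4].

The proof in [13] first makes the slices triangular and the first slice the identity. It shows that the eigenvalues of each slice coincide by distinguishing cases for the limit of the eigenvector matrix, as is also done in [15]. It then derives a relation between the off-diagonal entries from the asymptotics of explicit eigenvectors. This requires six entries to be nonzero, and repeated eigenvalues need a separate discussion. The rank is obtained from results of [8] and [10].

The same arrays occur in classifications over algebraically closed fields. Buczyński and Landsberg [3] find all complex tensors of border rank three, and their ranks, by studying limits of secant planes. The arrays below are their types (iii) and (iv). Landsberg and Michałek [11] and Jagiełła and Jelisiejew [7] treat the span of the normalized slices as a commutative algebra, and [7] classifies the resulting modules. To deduce Stegeman's result from these classifications, one must still pass to the real field and decide which classes are limits of three diverging components.

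In this paper, we prove the result directly over $\mathbb R$. We need no eigenvector formulas, no cases for the eigenvalues, and no classification of algebras or modules. Divergence enters through the single identity (A.2), and the rest of the canonical form comes from one entry of a commutator.

The tools themselves are known. The triangularization and normalization follow [5], [13]. Commutativity of the normalized slices is due to Strassen [16], and it is combined with triangular slices in [1, Proposition 3.3]. Identity (A.2) is the Lagrange–Sylvester formula for a spectral projector, with its denominator cleared. Part (b) of our theorem is a real analogue of the $3\times3\times3$ case of [7, Theorem 1.3]. The rank is found by the classical substitution and interpolation methods, and the difference quotient in section 3 is of the kind used in [6], [1]. Our contribution is the short route to the theorem.

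Section 2 states the theorem and its consequence for block terms. Section 3 contains two lemmas, section 4 two examples, and section 5 a discussion. The theorem is proved in the appendix.

We write $\|\cdot\|$ for the Frobenius norm and $\mathbf E_{ij}$ for the matrix whose only nonzero entry is a 1 in position $(i,j)$. The array $(\mathbf L,\mathbf M,\mathbf N)\cdot\mathcal Y$ is obtained from (1.1) by replacing $\mathbf A,\mathbf B,\mathbf C$ with $\mathbf{LA},\mathbf{MB},\mathbf{NC}$. It is *equivalent* to $\mathcal Y$ if $\mathbf L,\mathbf M,\mathbf N$ are nonsingular. The mode-$i$ rank is the dimension of the span of the vectors obtained by varying only the $i$th index. The three mode ranks form the *multilinear rank*. An array has a *nonsingular slicemix* if some linear combination of its frontal slices is nonsingular. Rank, multilinear rank, and the existence of a nonsingular slicemix are invariant under equivalence.

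## 2. From three diverging components to a canonical form

Let $\Omega$ be the set of real $3\times3\times3$ arrays of multilinear rank $(3,3,3)$ that are limits of diverging sequences with $R=3$. This set is invariant under equivalence and under permutation of the modes. The canonical form, displayed by its frontal slices, is

$$\mathcal F(d,e)=\left[\begin{array}{ccc|ccc|ccc}1&0&0&0&d&0&0&0&1\\0&1&0&0&0&e&0&0&0\\0&0&1&0&0&0&0&0&0\end{array}\right],\qquad (d,e)\ne(0,0). \tag{2.1}$$

Let $\mathcal O$ be the set of arrays equivalent to $\mathcal F(1,1)$.

**Theorem 2.1.** *Let $\mathcal G\in\Omega$.*

(a) *If $\mathcal G$ has a nonsingular slicemix, then it is equivalent to an array* (2.1).

(b) *If it has none, then it is equivalent to an array* (2.1) *after modes 1 and 3 are interchanged.*

(c) *In both cases, $\operatorname{rank}(\mathcal G)=5$.*

(d) *Almost all arrays in $\Omega$ are equivalent to $\mathcal F(1,1)$. More precisely, $\mathcal O\subseteq\Omega$, and $\Omega\setminus\mathcal O$ lies in a semialgebraic set of smaller dimension than $\mathcal O$.*

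*Proof.* The proof is given in the appendix. ∎

Parts (c) and (d) contain [13, Lemma 2.1]. The hypothesis $\operatorname{rank}(\mathcal G)>3$ made there is not needed. Since (2.1) has a nonsingular slice, the condition in (a) is also necessary.

The decomposition in block terms follows. As in [13], we assume that each group of components has a limit of its own.

**Corollary 2.2.** *Let $\mathcal X=\sum_{j=1}^m\mathcal X_j$, where the $I\times J\times K$ array $\mathcal X_j$ has multilinear rank $(d_j,d_j,d_j)$ with $1\le d_j\le3$. For $d_j\ge2$, let $\mathcal X_j$ be the limit of a diverging sequence with $d_j$ components. Then*

$$\mathcal X=\sum_{j=1}^m(\mathbf S_j,\mathbf T_j,\mathbf U_j)\cdot\mathcal G_j,$$

*where $\mathbf S_j,\mathbf T_j,\mathbf U_j$ have $d_j$ independent columns. The core $\mathcal G_j$ equals $1$ if $d_j=1$, equals $[\mathbf I_2\,|\,\mathbf E_{12}]$ if $d_j=2$, and equals an array* (2.1), *possibly with modes 1 and 3 interchanged, if $d_j=3$.*

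*Proof.* This is also given in the appendix. ∎

For $d_j=2$, the assumption in [13] is $\operatorname{rank}(\mathcal X_j)>2$, which implies ours. Indeed, the mode ranks of the limit are at most 2. If one of them were at most 1, then $\mathcal X_j$ would be the outer product of a vector and a matrix of rank at most 2.

## 3. Theoretical results

The first lemma compresses and triangularizes a sequence without changing its weights.

**Lemma 3.1.** *Let $R\le\min(I,J,K)$, and let $\mathcal X$ be the limit of a diverging $I\times J\times K$ sequence with $R$ components. Then $\mathcal X=(\mathbf S,\mathbf T,\mathbf U)\cdot\mathcal G$, where $\mathbf S,\mathbf T,\mathbf U$ have orthonormal columns and $\mathcal G$ is the limit of a diverging $R\times R\times R$ sequence with $R$ components, in which $\mathbf A$ and $\mathbf B^T$ are upper triangular. In particular, the frontal slices of $\mathcal G$ are upper triangular.*

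*Proof.* Take QR decompositions of $\mathbf A^{(n)}$ and $\mathbf C^{(n)}$ and a QL decomposition of $\mathbf B^{(n)}$, with columnwise orthonormal factors $\mathbf S_n$, $\mathbf U_n$, and $\mathbf T_n$, respectively. The $R\times R$ triangular factors form a decomposition of $\mathcal G^{(n)}=(\mathbf S_n^T,\mathbf T_n^T,\mathbf U_n^T)\cdot\mathcal Y^{(n)}$ with the same weights, and $\mathcal Y^{(n)}=(\mathbf S_n,\mathbf T_n,\mathbf U_n)\cdot\mathcal G^{(n)}$. By compactness, $\mathbf S_n,\mathbf T_n,\mathbf U_n$ converge along a subsequence, and then so does $\mathcal G^{(n)}$. ∎

The second lemma concerns the canonical form. Let $\mathcal H$ be the symmetric $3\times3\times3$ array with $h_{ijk}=1$ if $i+j+k=5$, and $h_{ijk}=0$ otherwise.

**Lemma 3.2.**

(a) *If $de\ne0$, then $\mathcal F(d,e)$ is equivalent to $\mathcal H$.*

(b) *$\mathcal H\in\Omega$.*

(c) *Every array* (2.1) *has rank 5.*

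*Proof.* For (a), apply $\mathbf Y\mapsto\mathbf D\mathbf Y\mathbf D^{-1}$ with $\mathbf D=\operatorname{diag}(1,d,de)$ to the slices, and rescale the third slice. This gives $\mathcal F(1,1)$. Reversing the order of the columns then gives $\mathcal H$.

For (b), put $\mathbf v(t)=(1,t,t^2)^T$ and $\mathcal V(t)=\mathbf v(t)\circ\mathbf v(t)\circ\mathbf v(t)$. Then

$$\mathcal H=\tfrac12\mathcal V''(0)=\lim_{n\to\infty}\tfrac{n^2}{2}\bigl(\mathcal V(1/n)-2\mathcal V(0)+\mathcal V(-1/n)\bigr),$$

and all three weights are at least $n^2/2$. Since $\mathcal H$ is symmetric with independent slices, its multilinear rank is $(3,3,3)$.

For (c), recall from (1.2) that the rank is the least number of rank-1 matrices whose span contains the slices. If $de=0$, then (2.1) has five nonzero entries. If $de\neq0$, we may use $\mathcal H$, whose slices are Hankel matrices. By the Vandermonde determinant, the five-dimensional space of $3\times3$ Hankel matrices is spanned by $\mathbf v(t)\mathbf v(t)^T$ for any five distinct $t$. So the rank is at most 5.

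Suppose that the slices of (2.1) lie in the span $V$ of four rank-1 matrices. Let $W$ be the two-dimensional span of the last two slices. Then $V/W$ has dimension at most 2, so it is spanned by the classes of two of the four matrices. Hence $\mathbf I-\mathbf N$ has rank at most 2 for some $\mathbf N\in W$. This is impossible, because $\mathbf N$ is strictly upper triangular. ∎

## 4. Some examples

*Example I.* Consider a triangular CP update with first slice $\mathbf I$ and other slices

$$\begin{bmatrix}a&d&f\\0&b&e\\0&0&c\end{bmatrix},\qquad\begin{bmatrix}\alpha&\delta&\nu\\0&\beta&\epsilon\\0&0&\gamma\end{bmatrix}.$$

These commute by (A.1) below. The $(1,3)$ entry of their commutator gives

$$\delta e-d\epsilon=\nu(a-c)+f(\gamma-\alpha).$$

Thus the limiting relation $\delta e=d\epsilon$ of [13] comes from an exact identity. For the numerical array [13, (4.7)], both sides equal $0.037$ to three decimals. This accounts for the gap between the values $\delta e=0.1056$ and $d\epsilon=0.0687$ reported there.

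*Example II.* Case (b) of Theorem 2.1 does occur. Interchanging modes 1 and 3 of $\mathcal F(0,1)$ gives

$$\mathcal G=\left[\begin{array}{ccc|ccc|ccc}1&0&0&0&1&0&0&0&1\\0&0&0&0&0&1&0&0&0\\0&0&1&0&0&0&0&0&0\end{array}\right],$$

which has multilinear rank $(3,3,3)$ and no nonsingular slicemix. By Lemma 3.2, $\mathcal F(1/n,1)\in\Omega$. So within distance $1/n$ of $\mathcal F(1/n,1)$ there is a sum of three rank-1 terms whose weights all exceed $n$. These sums converge to $\mathcal F(0,1)$. Hence $\mathcal F(0,1)$ and $\mathcal G$ lie in $\Omega$, and the words "almost all" cannot be deleted from [13, Lemma 2.1].

## 5. Discussion

The canonical form rests on two facts. A component can diverge only if its eigenvalue merges with another one, and the normalized slices commute. For three components, the first fact makes all eigenvalues of a slice equal, and the second reduces to a single equation. For four components, the eigenvalues may merge in two pairs, so the argument does not carry over unchanged.

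For groups of three with multilinear rank $(3,3,3)$, Theorem 2.1 shows that Assumption II of [13] holds exactly when the core has a nonsingular slicemix. We have not addressed limits of smaller multilinear rank, the uniqueness of the block terms, or the convergence of the fitting algorithm in [13].

## Appendix. Proofs

*Proof of Theorem 2.1.* By Lemma 3.1, we may assume that $\mathcal G$ is the limit of a diverging sequence $\mathcal Y^{(n)}$ with $\mathbf A$ and $\mathbf B^T$ upper triangular. We omit the superscript $(n)$.

(a) Mix the slices of $\mathcal G$ and $\mathcal Y$ so that $\mathbf G_1$ is nonsingular. For large $n$, premultiply the slices of $\mathcal Y$ by $\mathbf Y_1^{-1}$, and those of $\mathcal G$ by its limit $\mathbf G_1^{-1}$. These operations preserve convergence and triangularity. They change the weights by factors bounded away from zero, so they also preserve divergence.

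Now $\mathbf A\mathbf C_1\mathbf B^T=\mathbf I$. Rescaling $\mathbf b_r$ and $\mathbf c_r$ so that $\mathbf C_1=\mathbf I$, we obtain

$$\mathbf B^T=\mathbf A^{-1},\qquad \mathbf Y_k=\mathbf A\,\mathbf C_k\,\mathbf A^{-1}. \tag{A.1}$$

Hence the $\mathbf Y_k$ commute, and so do their limits $\mathbf G_k$. Since $\mathbf A$ is triangular, $\mathbf Y_k$ has the same diagonal as $\mathbf C_k$, and therefore $c_{kr}\to g_{rrk}$. In particular, $\mathbf c_r$ is bounded, so divergence gives $\|\mathbf a_r\mathbf b_r^T\|\to\infty$ for each $r$.

For $\{r,s,t\}=\{1,2,3\}$, equation (A.1) implies

$$(\mathbf Y_k-c_{ks}\mathbf I)(\mathbf Y_k-c_{kt}\mathbf I)=(c_{kr}-c_{ks})(c_{kr}-c_{kt})\;\mathbf a_r\mathbf b_r^T. \tag{A.2}$$

The left-hand side converges, so the scalar on the right tends to zero. Thus each of the three diagonal entries of $\mathbf G_k$ equals one of the other two, which means that all three are equal.

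Subtracting multiples of $\mathbf G_1=\mathbf I$ from the other slices preserves commutativity and leaves

$$\mathbf G_2=\begin{bmatrix}0&d&f\\0&0&e\\0&0&0\end{bmatrix},\qquad \mathbf G_3=\begin{bmatrix}0&\delta&\nu\\0&0&\epsilon\\0&0&0\end{bmatrix},\qquad \mathbf 0=\mathbf G_2\mathbf G_3-\mathbf G_3\mathbf G_2=(d\epsilon-\delta e)\,\mathbf E_{13}.$$

So $(d,e)$ and $(\delta,\epsilon)$ are linearly dependent, and some nontrivial combination of $\mathbf G_2$ and $\mathbf G_3$ is a multiple of $\mathbf E_{13}$. This multiple is nonzero because the mode-3 rank is 3. The span of $\mathbf G_2$ and $\mathbf G_3$ therefore has a basis consisting of $\mathbf E_{13}$ and a nonzero combination of $\mathbf E_{12}$ and $\mathbf E_{23}$. Passing to this basis gives (2.1).

(b) Write $\mathbf g_{ij}=(g_{ij1},g_{ij2},g_{ij3})^T$. By triangularity, $\det\sum_kx_k\mathbf G_k=\prod_i\mathbf g_{ii}^T\mathbf x$. This vanishes for all $\mathbf x$, so some $\mathbf g_{ii}=\mathbf 0$. If $i=1$ or $i=3$, then the first column or the last row of every slice is zero, contrary to the multilinear rank. Hence $\mathbf g_{22}=\mathbf 0$.

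After modes 1 and 3 are interchanged, the frontal slices are

$$\mathbf P_1=[\mathbf g_{11}\ \ \mathbf g_{12}\ \ \mathbf g_{13}],\qquad \mathbf P_2=[\mathbf 0\ \ \mathbf 0\ \ \mathbf g_{23}],\qquad \mathbf P_3=[\mathbf 0\ \ \mathbf 0\ \ \mathbf g_{33}].$$

The vectors $\mathbf g_{11}$ and $\mathbf g_{12}$ are independent, since $\mathcal G$ has mode-2 rank 3. One of $\mathbf g_{13},\mathbf g_{23},\mathbf g_{33}$ lies outside their span, since $\mathcal G$ has mode-3 rank 3. So one of $\mathbf P_1$, $\mathbf P_1+\mathbf P_2$, $\mathbf P_1+\mathbf P_3$ is nonsingular, and (a) applies to the interchanged array.

(c) Rank is invariant under permutation of the modes, so this follows from (a), (b), and Lemma 3.2(c).

(d) By Lemma 3.2(a), the closure $\overline{\mathcal O}$ contains every array (2.1). It is invariant under equivalence and, because $\mathcal H$ is symmetric, under permutation of the modes. Parts (a) and (b) and Lemma 3.2(b) now give

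$$\mathcal O\subseteq\Omega\subseteq\overline{\mathcal O}.$$

The set $\mathcal O$ is semialgebraic, being a polynomial image of the set of nonsingular triples $(\mathbf L,\mathbf M,\mathbf N)$. For any nonempty semialgebraic set $\mathcal O$, the set $\overline{\mathcal O}\setminus\mathcal O$ is semialgebraic of smaller dimension [2, Proposition 2.8.13]. ∎

*Proof of Corollary 2.2.* The case $d_j=1$ is immediate. For $d_j\geq2$, Lemma 3.1 gives a $d_j\times d_j\times d_j$ core with the same multilinear rank as $\mathcal X_j$. It suffices to bring this core into canonical form, because the transformations can be absorbed in $\mathbf S_j,\mathbf T_j,\mathbf U_j$. For $d_j=3$, Theorem 2.1 does this.

For $d_j=2$, the argument in (b) shows that $\mathbf g_{11}$ and $\mathbf g_{22}$ are nonzero, so there is a nonsingular slicemix. Normalize as in (A.1), and replace (A.2) by $\mathbf Y_2-c_{22}\mathbf I=(c_{21}-c_{22})\,\mathbf a_1\mathbf b_1^T$. As before, $\mathbf G_2$ has equal diagonal entries. Subtracting a multiple of $\mathbf I$ leaves a nonzero multiple of $\mathbf E_{12}$, which we rescale. ∎
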